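# The worst-case complexity of trust-region Newton–CG methods with nonlinear stepsize control for convex smooth optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the trust-region Newton method with Steihaug–Toint conjugate gradient steps, the textbook radius update, a radius proportional to $\|\nabla f\|^\beta$ with $0\le\beta\le1/2$, and an inner tolerance of order $\|\nabla f\|^{1+\theta}$ with $\theta\ge0$. The objective is convex, with Lipschitz gradient and Hessian and a bounded level set, and arithmetic is exact. We show that a gradient of norm at most $\epsilon$ is reached in $\mathcal O(\epsilon^{-a}\log^2\epsilon^{-1})$ iterations and $\mathcal O(\epsilon^{-w})$ Hessian-vector products, where

$$a=\min\Big\{\frac{4+4\theta}{7},\frac23\Big\},\qquad w=\min\Big\{1+2\theta,\ \frac{10+10\theta-4\beta}{9},\ \frac{4+2\theta-2\beta}{3}\Big\}.$$

Over problems of unrestricted dimension, the first bound is sharp up to the logarithms, and the second is sharp whenever $\beta=0$ or $2\theta+\beta\le1$. The classical method therefore matches the $\epsilon^{-1}$ work of gradient descent only for $\theta=0$. The usual choices $\theta=1/2$ and $\theta=1$ cost $\Theta(\epsilon^{-5/3})$ and $\Theta(\epsilon^{-2})$ products, whereas Toint's nonlinear radius $\beta=1/2$ with $\theta=0$ costs $\Theta(\epsilon^{-8/9})$.

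**KEYWORDS**
nonlinear stepsize control, trust-region methods, truncated conjugate gradients, worst-case complexity, convex optimization

**AMS CLASSIFICATION**
90C25, 90C60, 65K05, 49M15

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is convex and twice continuously differentiable, and with the worst-case complexity (WCC) of finding a point at which $\|\nabla f\|\le\epsilon$. For large $n$, the standard trust-region approach computes its steps by the truncated conjugate gradient (CG) method of Steihaug [18] and Toint [19]. Its cost has two natural measures, the number of iterations and the number of Hessian-vector products. The second is the one that can be compared with the cost of a first-order method.

For nonconvex functions, Cartis et al. [2] showed that Newton and trust-region methods can be as slow as steepest descent, needing essentially $\epsilon^{-2}$ iterations. Curtis et al. [6] obtained better bounds, for both iterations and products, by modifying the Newton–CG method.

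For convex functions, gradient descent needs $\mathcal O(\epsilon^{-1})$ gradients, and accelerated methods need $\mathcal O(\epsilon^{-1/2}\log\epsilon^{-1})$ [14]. Trust-region methods belong to the Nonlinear Stepsize Control (NSC) framework of Toint [20], in which the radius may contain a power of the gradient norm. Grapiglia et al. [10] analyzed this framework under convexity. Garmanjani [9] improved their bound for the gradient norm to $\mathcal O(\epsilon^{-1})$ iterations, the same order as for gradient descent. That analysis uses only the Cauchy decrease, which the first CG step already provides. It leaves open both what the remaining CG steps gain and what they cost.

When the Hessian is also Lipschitz, $\mathcal O(\epsilon^{-1/2})$ iterations bring the *function gap* below $\epsilon$ for cubic regularization [3, 15] and for a regularized trust-region method [12]. Sirotenko [17] recently proved the same for the basic trust-region method, provided that each step achieves a fixed fraction of the optimal model decrease. Combining his bound with the argument of [9] gives $\mathcal O(\epsilon^{-2/3})$ iterations for the gradient norm. A CG step stopped by a residual test need not meet his requirement, and these results do not count inner iterations.

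In this paper we analyze both measures for the unmodified Steihaug–Toint step, under Lipschitz continuity of the gradient and Hessian and boundedness of the level set. Let $\beta\in[0,1/2]$ be the power of the gradient norm in the radius and $\theta\ge0$ the forcing exponent, and put

$$a=\min\Big\{\frac{4+4\theta}{7},\frac23\Big\},\qquad w=\min\Big\{1+2\theta,\ \frac{10+10\theta-4\beta}{9},\ \frac{4+2\theta-2\beta}{3}\Big\}.\tag{2}$$

We prove dimension-free bounds of $\mathcal O(\epsilon^{-a}\log^2\epsilon^{-1})$ iterations and $\mathcal O(\epsilon^{-w})$ products. We then construct convex functions showing that $a$ is always the exact exponent, and that $\epsilon^{-w}$ is the exact order if $\beta=0$ or $2\theta+\beta\le1$. These functions and their dimension depend on $\epsilon$.

For the remaining parameters our bounds on the number of products do not meet, but they still decide the comparison with gradient descent. The worst-case work is of smaller order than $\epsilon^{-1}$ if and only if $4\beta>1+10\theta$. This never happens with the classical radius.

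Section 2 states the algorithm and the properties of the CG step. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

**Notation.** Norms are Euclidean. We write $A\lesssim B$ or $A=\mathcal O(B)$ if $A\le CB$ with $C$ independent of $\epsilon$, of the iteration and of $n$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. A minimizer of (1) is denoted by $x_*$, and

$$g_k=\nabla f(x_k),\quad G_k=\|g_k\|,\quad H_k=\nabla^2f(x_k),\quad D_k=f(x_k)-f(x_*).$$

## 2. The algorithm and some preliminary results

**Assumption 2.1.** *For all $x,y$, one has $\|\nabla^2f(x)\|\le L$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$.*

**Assumption 2.2.** *The function $f$ is convex, and $\|x-x_*\|\le R$ whenever $f(x)\le f(x_0)$.*

The NSC radius is $\delta_k^\alpha G_k^\beta$. Renaming $\delta_k^\alpha$ as $\delta_k$ only changes the update factors, so we omit $\alpha$. We use the update of [16, Algorithm 4.1], in which $\delta_k$ is capped and is enlarged only after a step to the boundary.

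**Algorithm 2.1 (NSC trust-region Newton–CG method).**

**Step 0** Choose $x_0$, $0<\delta_0\le\delta_{\max}<\infty$, $0<\gamma_1<1<\gamma_2$, $0<\eta_0\le\eta_1<\eta_2<1$, $\kappa\in(0,1)$, $\theta\ge0$ and $\beta\in[0,1/2]$. Set $k=0$.

**Step 1** Set

$$\Delta_k=\delta_kG_k^\beta,\qquad \xi_k=G_k\min\{\kappa,G_k^\theta\},\qquad Q_k(s)=g_k^\top s+\tfrac12s^\top H_ks.$$

Start from $z_0=0$, $r_0=g_k$, $p_0=-g_k$. For $j=0,1,\dots$, let $\alpha_j=\|r_j\|^2/p_j^\top H_kp_j\in(0,\infty]$ and proceed as follows.

- If $\alpha_j=\infty$ or $\|z_j+\alpha_jp_j\|\ge\Delta_k$, return $s_k=z_j+tp_j$, with $t>0$ such that $\|s_k\|=\Delta_k$.
- Set $z_{j+1}=z_j+\alpha_jp_j$ and $r_{j+1}=r_j+\alpha_jH_kp_j$. If $\|r_{j+1}\|\le\xi_k$, return $s_k=z_{j+1}$.
- Set $p_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)p_j$.

**Step 2** Let $\rho_k=(f(x_k+s_k)-f(x_k))/Q_k(s_k)$. If $\rho_k\ge\eta_0$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. Set

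$$\delta_{k+1}=\begin{cases}\gamma_1\delta_k&\text{if }\rho_k<\eta_1,\\ \min\{\gamma_2\delta_k,\delta_{\max}\}&\text{if }\rho_k\ge\eta_2\text{ and }\|s_k\|=\Delta_k,\\ \delta_k&\text{otherwise.}\end{cases}$$

**Step 3** Increase $k$ by one and return to Step 1.

Let $m_k\ge1$ be the number of products $H_kp_j$ computed at iteration $k$. For $\epsilon\in(0,1/2)$, our two measures of complexity are

$$K=\inf\{k:G_k\le\epsilon\},\qquad W=\sum_{k<K}m_k.$$

The numbers of function and gradient evaluations are at most $K+1\le W+1$.

We put $T_k=-g_k^\top s_k$. The assumptions give

$$D_k\le RG_k,\qquad G_k\le LR,\qquad \xi_k\asymp G_k^{1+\theta},\tag{3}$$

and

$$|f(x_k+s)-f(x_k)-Q_k(s)|\le\tfrac M6\|s\|^3,\qquad\|\nabla f(x_k+s)-g_k-H_ks\|\le\tfrac M2\|s\|^2.\tag{4}$$

We use the following standard properties of CG [4, 11, 18]. The residuals $r_j=g_k+H_kz_j$ are mutually orthogonal, the directions $p_j$ are $H_k$-conjugate, and $\|z_j\|$ is strictly increasing. Moreover,

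$$p_j=-\|r_j\|^2\sum_{i\le j}\frac{r_i}{\|r_i\|^2}.\tag{5}$$

Part (a) of the next lemma is a version, with a weaker constant, of a theorem of Yuan [21]. The averaging in its proof is the known relation between CG and minimal residual iterates [5].

**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold, and omit the index $k$.*

(a) *One has $T/2\le-Q(s)\le T$, and $-Q(v)\le2T$ whenever $\|v\|\le\|s\|$.*

(b) *If $m=1$, then $T=G\|s\|$. If $m\ge2$, then $T\ge G^2/L$ and $2LT^3\ge\xi^4\|s\|^2$.*

(c) *One has $m\le2+2(L\|s\|/\xi)^{2/3}$.*

**Proof.** Write $s=\sum_{j<m}t_jp_j$, where $t_j=\alpha_j$ for $j\le m-2$ and $0<t_{m-1}\le\alpha_{m-1}$. We have $\|r_j\|>\xi$ for $j<m$. Conjugacy gives $p_j^\top Hp_j\le r_j^\top Hr_j$, so $\alpha_j\ge1/L$.

Put $S_i=\sum_{j=i}^{m-1}t_j\|r_j\|^2$. By (5), $T=S_0$ and

$$\|s\|^2=\sum_{i<m}\frac{S_i^2}{\|r_i\|^2}\le T^2\sum_{i<m}\|r_i\|^{-2}.\tag{6}$$

(a) The first claim follows from $0\le s^\top Hs=\sum_j t_j^2p_j^\top Hp_j\le T$. Since $r_j^\top z_j=0$, convexity gives

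$$Q(v)\ge Q(z_j)+r_j^\top v\ge-T+r_j^\top v\qquad(j<m).$$

Average these inequalities with weights proportional to $\|r_j\|^{-2}$. The averaged residual has norm $(\sum_j\|r_j\|^{-2})^{-1/2}$, which is at most $T/\|s\|$ by (6). This proves the second claim.

(b) The case $m=1$ is immediate. If $m\ge2$, then $T\ge\alpha_0G^2\ge G^2/L$, and $T\ge(m-1)\xi^2/L\ge m\xi^2/(2L)$. Hence (6) gives $\|s\|^2\le T^2m/\xi^2\le2LT^3/\xi^4$.

(c) Let $l=\lfloor(m-1)/2\rfloor$. We may assume $l\ge1$. For $i<l$ we have $\|r_i\|^2\le L(S_i-S_{i+1})$. Thus (6) and the Cauchy–Schwarz inequality give

$$L\|s\|^2\ge\sum_{i<l}\Big(\frac1{S_{i+1}}-\frac1{S_i}\Big)^{-1}\ge l^2S_l\ge\frac{l^3\xi^2}{L}.$$

The claim follows from $m\le2l+2$. □

## 3. WCC of the method for convex functions

In this section, constants depend only on $L$, $M$, $R$ and the parameters of the algorithm. We consider only iterations $k<K$, and set

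$$\bar D_k=\max\{D_k,\epsilon^{2a}\}.$$

Since $2a>1$, (3) gives $\bar D_k\lesssim G_k\lesssim1$.

On a successful iteration, $D_k-D_{k+1}\ge\eta_0T_k/2$. Therefore, for every nonnegative nonincreasing function $\Gamma$,

$$\sum_{k\text{ successful}}T_k\,\Gamma(D_k)\lesssim\int_0^{D_0}\Gamma(t)\,dt.\tag{7}$$

The first half of the next proof is the comparison with the segment to $x_*$ used in [15, 17].

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, $T_k\gtrsim\bar D_k\min\{\|s_k\|,\bar D_k^{1/2}\}$.*

**Proof.** Suppose first that $\bar D_k=D_k$. Let $t=\min\{\|s_k\|,R,\sqrt{3D_k/(MR)}\}$ and $v=(t/R)(x_*-x_k)$. By Lemma 2.1(a), convexity and (4),

$$2T_k\ge-Q_k(v)\ge\frac{tD_k}R-\frac{Mt^3}6\ge\frac{tD_k}{2R}.$$

This suffices because $D_k\lesssim1$.

Now suppose that $\bar D_k=\epsilon^{2a}$, and apply Lemma 2.1(b). If $m_k=1$, then $T_k\ge\epsilon\|s_k\|\ge\epsilon^{2a}\|s_k\|$. If $m_k\ge2$ and $a=2/3$, then $T_k\gtrsim\epsilon^2=\epsilon^{3a}$. If $m_k\ge2$ and $a=4(1+\theta)/7$, then

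$$T_k\gtrsim\epsilon^{4(1+\theta)/3}\|s_k\|^{2/3}=\epsilon^{2a}\|s_k\|^{2/3}\epsilon^{a/3}\ge\epsilon^{2a}\min\{\|s_k\|,\epsilon^a\}.\qquad\square$$

By Lemma 3.1 and (4), $|1-\rho_k|\lesssim\|s_k\|^2/\bar D_k$ whenever $\|s_k\|^2\le\bar D_k$. Since $\beta\le1/2$, we can fix a constant $c_0\in(0,1]$ such that $\bar r_k=c_0\bar D_k^{1/2}$ satisfies

$$\|s_k\|\le\bar r_k\ \Rightarrow\ \rho_k\ge\eta_2,\qquad M\bar r_k^2\le(1-\kappa)G_k,\qquad\gamma_2\bar r_k\le\delta_{\max}G_k^\beta.\tag{8}$$

Call an iteration *short* if $\|s_k\|<\gamma_1\bar r_k$. Short iterations are successful. Call the other successful iterations *long*. Lemma 3.1 gives

$$T_k\gtrsim\bar D_k\|s_k\|\quad\text{if $k$ is short},\qquad T_k\gtrsim\bar D_k^{3/2}\quad\text{if $k$ is long}.\tag{9}$$

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, Algorithm 2.1 satisfies $K=\mathcal O(\epsilon^{-a}\log^2\epsilon^{-1})$.*

**Proof.** By (7) and (9), the number of long iterations is at most a constant times

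$$\int_0^\infty\max\{t,\epsilon^{2a}\}^{-3/2}dt=3\epsilon^{-a}.$$

The parameter $\delta_k$ decreases only when $\delta_kG_k^\beta\ge\|s_k\|>\bar r_k\gtrsim\epsilon$. Thus $\epsilon\lesssim\delta_k\le\delta_{\max}$ throughout, and a run of unsuccessful iterations has length $\mathcal O(\log\epsilon^{-1})$.

During a run of short iterations, $\delta_k$ does not decrease. By (8), each boundary step multiplies it by $\gamma_2$, so the run contains $\mathcal O(\log\epsilon^{-1})$ boundary steps. Each interior step satisfies

$$G_{k+1}\le\kappa G_k+\tfrac M2\|s_k\|^2\le\tfrac{1+\kappa}2G_k,$$

so at most $\mathcal O(\log\epsilon^{-1})$ interior steps occur consecutively. The run therefore has length $\mathcal O(\log^2\epsilon^{-1})$.

Finally, a short iteration cannot follow an unsuccessful iteration $k$. Indeed, $\|s_k\|>\bar r_k=\bar r_{k+1}$, and the CG path is unchanged. So either $s_{k+1}=s_k$ or $\|s_{k+1}\|=\gamma_1\Delta_k\ge\gamma_1\|s_k\|$.

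Every stretch without long iterations thus consists of a short run followed by an unsuccessful run, and the result follows. □

**Remark 1.** While $D_k>\epsilon'$, we have $G_k>\epsilon'/R$. The same proof, with $\max\{t,\epsilon'\}$ in the integral, shows that the function gap falls below $\epsilon'$ within $\mathcal O(\epsilon'^{-1/2}\log^2(1/\epsilon'))$ iterations, for every $\theta\ge0$.

We next count products, including those spent on rejected steps.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, Algorithm 2.1 satisfies $W=\mathcal O(\epsilon^{-w})$.*

**Proof.** Put

$$\mu=\tfrac23(1+\theta-\beta),\qquad\bar G_k=\max\{D_k,\epsilon\},\qquad c_k=\big(\|s_k\|/G_k^\beta\big)^{2/3}\,\bar G_k^{-\mu}.$$

Since $\bar G_k\lesssim G_k$, Lemma 2.1(c) gives $m_k\lesssim1+c_k$. Furthermore,

$$c_k\lesssim\epsilon^{-\mu},\qquad c_k\lesssim\big(\|s_k\|/\bar G_k^{1+\theta}\big)^{2/3}\lesssim1+T_k\bar G_k^{-2-2\theta}.\tag{10}$$

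The last inequality comes from Lemma 2.1(b). For $m_k=1$ it uses $\|s_k\|\le T_k/\xi_k$ and $t^{2/3}\le1+t$.

We also need the strict inequality

$$\tfrac23(1+\theta)+\tfrac a3<w.\tag{11}$$

The left side is at most $\frac89+\frac23\theta$, and is smaller if $\theta=0$. Since $\beta\le1/2$, the right side is at least $\frac89+\frac23\theta$, and is larger if $\theta>0$. This proves (11). In particular, $K$ and $\epsilon^{-\mu}$ are $\mathcal O(\epsilon^{-w})$, so it remains to bound $\sum_k c_k$.

*Short iterations.* By (7) and (9), their step lengths add up to $\mathcal O(\log\epsilon^{-1})$. By (10), Hölder's inequality, Theorem 3.2 and (11),

$$\sum_{k\text{ short}}c_k\lesssim\epsilon^{-2(1+\theta)/3}K^{1/3}(\log\epsilon^{-1})^{2/3}\lesssim\epsilon^{-w}.$$

*Long iterations.* Since $a\le2/3$, (9) and (10) give $c_k\lesssim1+T_k\Gamma(D_k)$, where

$$\Gamma(t)=\min\Big\{\max\{t,\epsilon\}^{-2-2\theta},\ \epsilon^{-\mu}\max\{t,\epsilon^{4/3}\}^{-3/2}\Big\}.$$

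The two terms of this minimum have integrals $\mathcal O(\epsilon^{-1-2\theta})$ and $\mathcal O(\epsilon^{-\mu-2/3})$. Also,

$$\int_0^\infty\Gamma(t)\,dt\le\int_0^\infty\min\{\epsilon^{-2-2\theta},\epsilon^{-\mu}t^{-3/2}\}\,dt=3\epsilon^{-(2+2\theta+2\mu)/3}.$$

These are the three exponents in the definition of $w$. By (7), the long iterations contribute $\mathcal O(\epsilon^{-w})$.

*Unsuccessful iterations.* Let $\Pi_k=\delta_k^{2/3}\bar G_k^{-\mu}$. If $k$ is unsuccessful, then

$$c_k\le\Pi_k=\frac{\Pi_k-\Pi_{k+1}}{1-\gamma_1^{2/3}}.$$

The parameter $\delta_k$ increases only after a boundary step, and for such a step $c_k=\Pi_k$. Hence every successful $k$ satisfies

$$\Pi_{k+1}-\Pi_k\le\gamma_2c_k+\delta_{\max}^{2/3}\big(\bar G_{k+1}^{-\mu}-\bar G_k^{-\mu}\big).$$

Summing, we obtain

$$\sum_{k\text{ unsuccessful}}c_k\lesssim\epsilon^{-\mu}+\sum_{k\text{ successful}}c_k\lesssim\epsilon^{-w}.\qquad\square$$

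## 4. Sharpness of the WCC bounds

We first design a subproblem on which CG is slow. We then build a convex function that presents an isometric copy of this subproblem at each of many iterations.

### 4.1. A slow subproblem

The construction uses two classical ideas: CG residual norms can be prescribed [11], and restarted CG can alternate between two gradient directions [8].

Let $m\ge20$ and $\nu,\xi>0$. Put $\nu_0=\nu_m=\nu$, and $\nu_j=\xi$ for $0<j<m$. With $e_0,\dots,e_m$ the coordinate vectors of $\mathbb R^{m+1}$, define

$$d_j=\max\{\nu_j,\nu_{j+1}\}^2,\qquad T_*=\sum_{j<m}d_j,\qquad J=\sum_{j<m}\frac{(\nu_je_j-\nu_{j+1}e_{j+1})(\nu_je_j-\nu_{j+1}e_{j+1})^\top}{d_j}.$$

The matrix $J$ is irreducible and tridiagonal, with null vector $\sum_je_j/\nu_j$. Its eigenvalues satisfy $0=\lambda_0<\dots<\lambda_m\le4$. Let $\sigma_i>0$ be the squared components of $\nu e_0$ in an orthonormal eigenbasis. Then

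$$\sum_i\sigma_i=\nu^2,\qquad\sigma_0=\Big(\sum_j\nu_j^{-2}\Big)^{-1}.$$

Call an index $i$ *admissible* if it is odd and $5\le i\le m-4$. The principal submatrix of $J$ on the indices $2,\dots,m-2$ is $\operatorname{tridiag}(-1,2,-1)$. Its eigenvalues are $4\sin^2(l\pi/(2m-4))$ for $1\le l\le m-3$. By Cauchy interlacing,

$$\lambda_i\asymp(i/m)^2\quad\text{and}\quad\lambda_i<4\qquad\text{for admissible }i.\tag{12}$$

**Lemma 4.1.** *Let $I$ be a set of at most three admissible indices, and let $H=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$. Let $g$ have components $g^{(i)}=\sqrt{\sigma_i}$ for $i\notin I$ and $g^{(i)}\ge\sqrt{\sigma_i}$ for $i\in I$. Then untruncated CG applied to $(g,H)$ makes $m$ steps of positive curvature. With $s=z_m$, the following hold.*

(a) *For $j<m$, $\|r_j\|^{-2}\le\nu^{-2}+C_0\xi^{-2}$, where $C_0$ is an absolute constant.*

(b) *For $i\ge1$, $s^{(i)}=-t_ig^{(i)}/\lambda_i$, where $t_i=0$ for even $i$, $t_i=2$ for odd $i\notin I$, and $t_i\in[1,2]$ for $i\in I$.*

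(c) *One has*

$$-g^{(0)}s^{(0)}=\sum_{i\text{ odd}}\frac{t_i\sigma_i}{\lambda_i},\qquad\sum_{i\text{ odd}}\frac{\sigma_i}{\lambda_i}=\frac{T_*}4,\qquad\sum_{i\notin I}(s^{(i)})^2\le\frac{T_*^2}{\sigma_0}.$$

(d) *The next direction $p_m$ is a positive multiple of $-e_0$.*

**Proof.** A nonzero polynomial of degree below $m$ cannot vanish at all of $\lambda_1,\dots,\lambda_m$. So the $m$th Krylov space is a complement of $\ker H$, and the first $m$ steps have positive curvature. The descent direction $p_m$ is conjugate to that space and therefore lies in $\ker H$. This proves (d).

*The case $I=\emptyset$.* Up to a change of basis, this is CG applied to $(\nu e_0,J)$. Induction with (5) gives $r_j=\nu_je_j$ for $j\le m$ and $\alpha_j=d_j/\nu_j^2$ for $j<m$. Hence $-g^\top s=T_*$.

Write $r_j=\pi_j(J)\nu e_0$, where $\pi_j$ has degree $j$ and $\pi_j(0)=1$. These polynomials are orthogonal for the weights $\sigma_i$ at the nodes $\lambda_i$, with norms $\nu_j$.

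Reversal of the coordinates commutes with $J$ and maps $r_0$ to $r_m$. Thus $\pi_m(\lambda_i)=\pm1$. Orthogonality to all polynomials of lower degree makes $\sigma_i\pi_m(\lambda_i)$ proportional to $1/\prod_{l\ne i}(\lambda_i-\lambda_l)$. Consequently $\pi_m(\lambda_i)=(-1)^i$.

*Proof of (b) and (c).* For general $I$, let $\pi$ be the $m$th residual polynomial. The same orthogonality makes $(g^{(i)})^2\pi(\lambda_i)$ proportional to $(-1)^i\sigma_i$, and the index $i=0$ shows that the factor is one. This gives (b), with $t_i=1-\pi(\lambda_i)$.

The first identity in (c) is the relation $(g+Hs)^\top s=0$. For $I=\emptyset$ it yields $T_*=4\sum_{i\text{ odd}}\sigma_i/\lambda_i$, which is the second identity. For $i\notin I$, $|s^{(i)}|$ is no larger than in the case $I=\emptyset$, so (6) gives the last inequality.

*Proof of (a).* Let $\|\cdot\|_\sigma\le\|\cdot\|_g$ be the polynomial norms for the weights $\sigma_i$ and $(g^{(i)})^2$. The $j$th residual polynomial is a combination of $\pi_0,\dots,\pi_j$ whose coefficients add up to one. By the Cauchy–Schwarz inequality,

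$$\|r_j\|^{-2}\le\sum_{l\le j}\nu_l^{-2}=\nu^{-2}+j\xi^{-2}.$$

It therefore suffices to treat $j$ above an absolute constant.

For $i\in I$, write $\lambda_i=2-2\cos\varphi_i$ with $0<\varphi_i<\pi$. Let $q=\lfloor(j-1)/6\rfloor$ and

$$Z(z)=\prod_{i\in I}\prod_\pm\Big(1-\frac1q\sum_{l=1}^q(ze^{\pm\mathrm i\varphi_i})^l\Big)=1+\sum_{l=1}^{j-1}b_lz^l.$$

This polynomial has real coefficients and vanishes at each $e^{\pm\mathrm i\varphi_i}$. On the unit circle, each factor has modulus at most $2$ and is at distance $q^{-1/2}$ from $1$ in the normalized $L^2$ norm. There are at most six factors, so $\sum_lb_l^2\le C/j$ for an absolute constant $C$.

For $2\le l\le m-2$ we have $\pi_{l-1}(\lambda_i)+\pi_{l+1}(\lambda_i)=(2-\lambda_i)\pi_l(\lambda_i)$. So for $1\le l\le m-1$, the sequence $\pi_l(\lambda_i)$ is a linear combination of $e^{\pm\mathrm il\varphi_i}$. It follows that

$$Y=\pi_j+\sum_{l=1}^{j-1}b_l\pi_{j-l}$$

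vanishes at $\lambda_i$ for every $i\in I$. Hence $\|Y\|_g^2=\|Y\|_\sigma^2\le\xi^2(1+C/j)$.

Let $U=\pi_j+\sum_{l<j}u_l\pi_l$ minimize $\|U\|_g$. The $j$th residual polynomial is $U/U(0)$. From $\|U\|_\sigma\le\|U\|_g\le\|Y\|_g$ we obtain

$$\|U\|_g\ge\xi,\qquad\sum_{l<j}u_l^2\nu_l^2\le C\xi^2/j.$$

Therefore

$$\|r_j\|^{-2}\le\frac{U(0)^2}{\xi^2}\le\frac2{\xi^2}+\frac{2C}j\big(\nu^{-2}+j\xi^{-2}\big).$$

This proves (a) for $j\ge\max\{7,2C\}$. □

### 4.2. Repeating a subproblem

We say that a triple $(g,H,s)$ *can be repeated $N$ times with drop $d$* if there are a convex function $F$, points $u_0,\dots,u_N$ and linear isometric embeddings $V_k$ such that, for $k<N$,

$$\nabla F(u_k)=V_kg,\quad\nabla^2F(u_k)=V_kHV_k^\top,\quad u_{k+1}-u_k=V_ks,\quad F(u_k)-F(u_{k+1})=d.\tag{13}$$

We also require that $\|u_k\|$, $\sup\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$ be $\mathcal O(1)$. This property passes to direct sums of boundedly many triples, and the drops add.

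The main difficulty is that we need $N\|s\|$ to be much larger than the level set, so the iterates must wind around inside it. The next lemma adapts Assouad's snowflake embedding [1] for this purpose.

**Lemma 4.2.** *Fix $\tau>0$. For every $N\ge2$ there are vectors $y_k,y_k^*$, $k\in\mathbb Z$, in a space of dimension $\mathcal O(1)$, such that*

$$\|y_k^*\|\lesssim1,\quad\|y_k\|\lesssim N,\quad\|y_{k+1}-y_k\|\lesssim N^\tau,\quad\langle y_k^*,y_k-y_{k+1}\rangle\lesssim1,$$

*and $\langle y_k^*,y_k-y_j\rangle\ge|j-k|/18$ whenever $|j-k|\le N$.*

**Proof.** Partition $\{0,\dots,\lfloor\log_2N\rfloor\}$ into at most $\lceil1/\tau\rceil$ intervals of diameter at most $\tau\log_2N$. Split each interval into residue classes modulo $6$. For each resulting nonempty set $E$, put

$$U_E(k)=\sum_{l\in E}2^{l/2}e^{\mathrm ik/2^l}\in\mathbb C\cong\mathbb R^2,\qquad R_E=2^{(\max E)/2}.$$

Then $|U_E(k)|\le2R_E$ and $|U_E(k+1)-U_E(k)|\le2\cdot2^{-(\min E)/2}$. Define

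$$y_k=\Big((R_EU_E(k))_E,\ -\sum_E|U_E(k)|^2\Big),\qquad y_k^*=\Big((2U_E(k)/R_E)_E,\ 1\Big).$$

These vectors satisfy

$$\langle y_k^*,y_k-y_j\rangle=\sum_E|U_E(k)-U_E(j)|^2,$$

and the four upper bounds follow.

For the lower bound, let $2^{l_0}\le|j-k|<2^{l_0+1}$, and take the set $E$ that contains $l_0$. In $U_E(k)-U_E(j)$, the term with index $l_0$ has modulus at least $2\sin(1/2)\,2^{l_0/2}$. The term with index $l$ has modulus at most $2\cdot2^{l_0/2}2^{-|l-l_0|/2}$, so the other terms add up to at most $\frac472^{l_0/2}$. Since $2\sin(1/2)-4/7>1/3$, we obtain

$$|U_E(k)-U_E(j)|^2\ge2^{l_0}/9\ge|j-k|/18.\qquad\square$$

**Lemma 4.3.** *Let $h>0$ be sufficiently small and $N=\lfloor1/h\rfloor$. Suppose that one of the following holds.*

(i) *The data are scalars, with $g\asymp h^2$, $H=0$ and $-s\asymp h$.*

(ii) *The data are $g=(g',g'')$, $H=\operatorname{diag}(0,\lambda)$ and $s=-(\ell',\ell'')$, where, for a fixed $\tau>0$,*

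$$\lambda\asymp h,\quad g''\asymp h^2,\quad\ell''\asymp h,\quad0<g'\ell'\lesssim h^3,\quad h^{1-2\tau}\lesssim\ell'\lesssim1.$$

*Let $T=-g^\top s$, and let $d$ satisfy $d\asymp T-d\asymp h^3$. Then $(g,H,s)$ can be repeated $N$ times with drop $d$. Moreover, there are a unit vector $e$ and a number $\zeta>0$ such that*

$$e^\top u_k=(-1)^k\zeta,\qquad e^\top V_0e_0\gtrsim1,\tag{14}$$

*where $e_0$ is the first coordinate vector.*

**Proof.** Divide $g,H,s,d$ by $h^2,h,h,h^3$, respectively. It suffices to obtain (13) and (14) for the scaled data, with $\|u_k\|\lesssim N$ and with bounded second and third derivatives of $F$. The function $h^3F(\cdot/h)$ and the points $hu_k$ then prove the lemma.

(i) Choose $\varphi\in(0,\pi/2)$ with $\cos^2\varphi=d/T$, and put $\zeta=\frac12|s|\sin\varphi$. Let $\psi$ be the absolute value function, smoothed by a symmetric mollifier of radius $\zeta/2$. Take

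$$F(t,z)=g\,\big(\psi(z)\sin\varphi-t\cos\varphi\big),\qquad u_k=\big(k|s|\cos\varphi,\ (-1)^k\zeta\big).$$

Then (13) and (14) hold with $V_ke_0=(-\cos\varphi,(-1)^k\sin\varphi)$ and $e=(0,1)$.

(ii) Put $\ell=\|s\|$, so that $N^{2\tau}\lesssim\ell\lesssim N$. With the vectors of Lemma 4.2 and a small constant $c>0$, define

$$u_k=\big(y_k,\ -kd/c,\ (-1)^k\ell/4,\ o_k,\ 0\big),\qquad v_k=\big(cy_k^*,\ c,\ (-1)^k\phi_k,\ 0,\ \chi_k\big).$$

The scalars are chosen as follows.

- Choose $\phi_k$ so that $v_k^\top(u_k-u_{k+1})=T$. This requires $\phi_k\ell/2=T-d-c\langle y_k^*,y_k-y_{k+1}\rangle$, so $0\le\phi_k\lesssim1/\ell$ when $c$ is small.
- Choose $\chi_k$ so that $\|v_k\|=\|g\|$. This is possible for small $c$ and $h$, because $\|g\|\asymp1$.
- Choose $o_k$ so that $\|u_{k+1}-u_k\|=\ell$. The other components of this difference have norm $\ell/2+o(\ell)$. Starting at $o_0=0$ and always moving in the direction of zero keeps $|o_k|\le\ell$.

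The pairs $(g,s)$ and $(v_k,u_{k+1}-u_k)$ now have the same Gram matrix. This defines $V_k$.

Take for $e$ the coordinate vector of the alternating component. The identity $e^\top V_0s=-\ell/2$ gives $e^\top V_0e_0=1/2+o(1)$, which proves (14).

It remains to construct $F$. For $0\le j,k\le N$,

$$B_{kj}:=(k-j)d-v_k^\top(u_j-u_k)\ge c\langle y_k^*,y_k-y_j\rangle\gtrsim|j-k|.$$

Let $n_k$ be the image under $V_k$ of the second coordinate vector. Since $g''n_k=v_k-g'V_ke_0$ and $g'\ell\lesssim1$,

$$|n_k^\top(u_j-u_k)|\lesssim B_{kj}+|j-k|\lesssim B_{kj}.\tag{15}$$

Fix a smooth radial mollifier and scale it to radius $r$. For a unit vector $n$, the mollification of $u\mapsto|n^\top u|$ has, at the origin, value $c'r$, gradient zero and Hessian $(c''/r)nn^\top$. The constants $c',c''>0$ do not depend on $n$ or $r$. Define

$$F_k(u)=-kd+v_k^\top(u-u_k)+\frac{\lambda r}{c''}\,|n_k^\top(u-u_k)|.$$

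These functions are convex and $\mathcal O(1)$-Lipschitz. If $r$ is a sufficiently small constant, (15) gives

$$F_j(u_j)-F_k(u_j)\ge B_{kj}/2\gtrsim1\qquad(k\ne j).$$

After decreasing $r$ once more, $\max_{0\le k\le N}F_k$ coincides with $F_j$ on the ball of radius $2r$ about $u_j$.

Let $F$ be the mollification of this maximum. It is convex and satisfies (13). Its second and third derivatives are bounded, because $r$ is a constant and the dimension is bounded. □

For $\theta>1/2$ we need one more block, which restores a gradient component of size $\epsilon$ after CG has removed it. A cut-off bilinear term plays a similar role in a nonconvex example of [13].

**Lemma 4.4.** *Let $g=(g_1,g_2)$, let $H=(H_{ij})$ be symmetric, and let $s=(-2\zeta,0)$. Suppose that*

$$\zeta\asymp1,\quad g_1\asymp\Lambda\epsilon^2,\quad H_{11}\asymp\Lambda\epsilon^2,\quad|H_{12}|\lesssim\epsilon,\quad H_{22}\asymp1,$$

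*with constants independent of $\Lambda$. If $\Lambda$ is a sufficiently large constant and $\epsilon$ is sufficiently small, then $(g,H,s)$ can be repeated any number of times with drop zero.*

**Proof.** Fix a smooth function $\chi$ supported in $[-1,1]$, with $\chi(t)=t$ for $|t|\le1/2$. For an even function $\psi$ to be chosen, put

$$F(y,z)=\psi(y)+g_2z+\tfrac12H_{22}z^2+H_{12}\,\epsilon^2\chi\Big(\frac{|y|-\zeta}\epsilon\Big)\chi\Big(\frac z\epsilon\Big).$$

The last term has bounded third derivatives. Its second derivatives are at most $C\epsilon$ in modulus, with $C$ independent of $\Lambda$. Its $yy$-derivative vanishes unless $\epsilon/2\le\big||y|-\zeta\big|\le\epsilon$.

For $y\ge0$, define $\psi''$ first as the piecewise linear function equal to

- $H_{11}$ at $y=\zeta$,
- $(C+1)\epsilon$ for $\epsilon/2\le|y-\zeta|\le\epsilon$,
- $0$ for $|y-\zeta|\ge2\epsilon$.

Its integral over $[0,\zeta]$ is at most $2(C+1)\epsilon^2$, which is less than $g_1$ for large $\Lambda$. Add a tent function with slopes $\pm1$, centered at $\zeta/2$ and of width $\mathcal O(\epsilon)$, so that $\psi'(\zeta)=g_1$.

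On the support of the last term of $F$ we have

$$F_{yy}\ge H_{11},\qquad F_{zz}\ge H_{22}/2,\qquad|F_{yz}|\le C\epsilon.$$

So the Hessian is positive definite there when $\Lambda$ is large. Elsewhere it is diagonal and nonnegative. Thus $F$ is convex, and (13) holds with $u_k=((-1)^k\zeta,0)$ and $V_k=\operatorname{diag}((-1)^k,1)$. □

### 4.3. The lower bounds

**Theorem 4.5.** *Fix the parameters of Algorithm 2.1. There are constants $L,M,R,c>0$, depending only on these parameters, with the following property. For every sufficiently small $\epsilon$, each statement below holds for some $n$, $f$ and $x_0$ satisfying Assumptions 2.1 and 2.2.*

(A) *$K\ge c\,\epsilon^{-a}$.*

(B) *$W\ge c\,\epsilon^{-w}$ if $2\theta+\beta\le1$, and $W\ge c\,\epsilon^{-(5/3-\beta)}$ otherwise.*

(C) *$W\ge c\,\epsilon^{-w}$ if $\beta=0$ and $\theta>1/2$.*

**Proof.** *Step 1: the scales.* Choose exponents according to the following table.

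| Case | $\vartheta$ | $b$ | $\omega$ |
|---|---|---|---|
| (A) | $\min\{\theta,1/6\}$ | $4(1+\vartheta)/7$ | $b$ |
| (B) | $\min\{\theta,(1-\beta)/2\}$ | $\max\{\beta,1/4-2\vartheta\}$ | $2(2+2\vartheta+b)/9$ |
| (C) | $\theta$ | $0$ | $2/3$ |

In every case $\beta\le b\le\omega$ and $1/2\le\omega\le2/3$. In cases (B) and (C), $b<\omega$. For a constant $A$ to be fixed, put

$$\xi=A\epsilon^{1+\vartheta},\quad\ell=\epsilon^b,\quad h=\epsilon^\omega,\quad m=\big\lceil\epsilon^{-2(1+\vartheta-b)/3}\big\rceil,\quad N=\lfloor1/h\rfloor.$$

Take $\nu=2\epsilon$ in (A) and (B), and $\nu=\xi$ in (C). The quantities of Section 4.1 then satisfy

$$T_*\asymp m\xi^2,\qquad\sigma_0\asymp\xi^2/m,\qquad T_*/\sqrt{\sigma_0}\asymp\ell.$$

Moreover, $T_*\asymp h^3$ in (A) and (B), whereas $T_*=o(\epsilon^2)$ and $h^3=\epsilon^2$ in (C).

*Step 2: the subproblem.* We have $m^{-2}\asymp T_*/\ell^2\lesssim h$, and $m^{-2}=o(\epsilon^2)$ in (C). By (12), we can therefore make the following choices in Lemma 4.1.

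- In (A), take $I=\emptyset$.
- In (B) and (C), take an index $i_1$ with $\lambda_{i_1}\asymp h$, and set $(g^{(i_1)})^2=\sigma_{i_1}+c_1^2h^4$ for a constant $c_1>0$.
- In (C), take two more indices with $\lambda_{i_2}\asymp1$ and $\lambda_{i_3}\asymp\Lambda\epsilon^2$. Set $(g^{(i_2)})^2=\sigma_{i_2}+4\epsilon^2$ and $(g^{(i_3)})^2=\sigma_{i_3}+\Lambda^2\epsilon^4$.

In (B), fix $c_1\le1$ with $\kappa^2(4+c_1^2)<4$. In (C), the constants $\Lambda$ and $c_1$ are fixed in Step 3. In all cases $G=\|g\|\in[2\epsilon,3\epsilon]$ for small $\epsilon$.

We claim that a sufficiently large $A$ ensures

$$\|r_j\|>G\min\{\kappa,G^\theta\}\qquad(j<m).\tag{16}$$

If $\theta>0$, then $\nu\ge\xi$ for small $\epsilon$, and Lemma 4.1(a) gives $\|r_j\|\ge\xi/\sqrt{1+C_0}>(3\epsilon)^{1+\theta}$. If $\theta=0$, it gives $\|r_j\|\ge(1/4+C_0/A^2)^{-1/2}\epsilon$, while $\kappa G/\epsilon$ is bounded by a constant less than $2$. This proves (16).

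By Lemma 4.1(c), $\sigma_i\le T_*\lambda_i/4$ for odd $i$. So each modified weight has the order of the term added to it. Parts (b) and (c) now give

$$-s^{(0)}\asymp\|s\|\asymp\ell,\qquad-g^{(0)}s^{(0)}\asymp T_*,\qquad T:=-g^\top s\asymp h^3.$$

In (B) and (C) they also give $g^{(i_1)}\asymp h^2$ and $-s^{(i_1)}\asymp h$.

Multiplying $H$ by a positive scalar divides $s$ by that scalar and leaves the residuals unchanged. Since $\|s\|\lesssim G^\beta$, a scalar of order one achieves

$$\|s\|=\delta_0\gamma_1^{\,l}G^\beta\quad\text{for some integer }l\ge0.\tag{17}$$

We make this replacement, which preserves all the orders above.

*Step 3: the function.* We split $(g,H,s)$ into at most three blocks.

The first block consists of the indices $i\ge1$ outside $I$. By Lemma 4.1(b), each of these components of $g+Hs$ equals $\pm g^{(i)}$. The block is thus repeated with drop zero by its own quadratic model, with points alternating between $0$ and the corresponding part of $s$. By Lemma 4.1(c), its contribution to $T$ is at most $-g^{(0)}s^{(0)}$.

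The second block, present only in (C), consists of $i_2$ and $i_3$. Its data $(\tilde g,\tilde H,\tilde s)$ satisfy

$$\|\tilde s\|\asymp1,\quad-\tilde g^\top\tilde s\asymp\tilde s^\top\tilde H\tilde s\asymp\Lambda\epsilon^2,\quad\|\tilde H\tilde s\|\lesssim\epsilon,\quad\operatorname{tr}\tilde H\asymp1.$$

For small $\epsilon$, these constants do not depend on $\Lambda\ge1$ or $c_1$. After a rotation that aligns $-\tilde s$ with the first axis, Lemma 4.4 applies. Fix $\Lambda$ accordingly. Then fix $c_1$ so large that this block contributes at most $-g^{(i_1)}s^{(i_1)}$ to $T$.

The third block consists of the index $0$ and, in (B) and (C), the index $i_1$. By the two preceding paragraphs, it contributes at least $T/2$ to $T$. Put $\bar\rho=(\eta_1+\eta_2)/2<1$. Lemma 4.3 repeats this block $N$ times with drop $d=\bar\rho T/2$. We use part (i) in case (A), and part (ii) with $2\tau=1-b/\omega$ otherwise.

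The direct sum gives a convex function $F$ and points $u_0,\dots,u_N$ satisfying (13) and (14) for the whole triple. Let $R_0\ge1$ be a constant bounding $\|u_k\|$. Let $\Omega$ vanish on $(-\infty,0]$, with $\Omega'(0)=0$ and $\Omega''(t)=\min\{t,1\}$ for $t\ge0$. For a large constant $\Lambda'$, set

$$f(x)=F(x)+\Lambda'\,\Omega(-e^\top x-\zeta)+\Omega(\|x\|-R_0),\qquad x_0=u_0.$$

The added terms are convex. They vanish at every $u_k$, together with their first two derivatives, so (13) holds for $f$. Their Hessians are bounded and Lipschitz uniformly in the dimension, which gives Assumption 2.1. The inequality

$$f(x)\ge f(x_0)-G\|x-x_0\|+\Omega(\|x\|-R_0)$$

gives Assumption 2.2 with $R=\mathcal O(1)$.

*Step 4: the run of the algorithm.* At each $u_k$ with $k<N$, the CG process is the image under $V_k$ of that in Lemma 4.1. Suppose the radius is at least $\|s\|$. By (16) and the monotonicity of $\|z_j\|$, the process reaches $V_ks$, using $m$ products.

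The predicted decrease for this step is $T/2$, so its ratio is $\bar\rho\in(\eta_1,\eta_2)$. If CG stops there, the algorithm moves to $u_{k+1}$ with $\delta$ unchanged. CG does stop there if $r_m$ passes the residual test, or if the radius equals $\|s\|$. Either condition, once true at $u_0$, remains true at $u_1,\dots,u_{N-1}$, since the gradient norm is $G$ at all these points.

It remains to consider the case in which $r_m$ fails the test and the radius at $u_0$ exceeds $\|s\|$. By (17), the radius is then at least $\|s\|/\gamma_1$. By Lemma 4.1(d), the trial step is $V_0(s-te_0)$ with $\ell\lesssim t\lesssim1$. Convexity of $F$ and (14) give

$$f\big(u_0+V_0(s-te_0)\big)-f(u_0)\ge-T-g^{(0)}t+\Lambda'\,\Omega(t\,e^\top V_0e_0).$$

Here $T\lesssim\ell^3$, $g^{(0)}\lesssim\ell^2$ and $\Omega(t\,e^\top V_0e_0)\gtrsim t^3$. For a sufficiently large constant $\Lambda'$, the right side is positive and the step is rejected. After $l$ rejections the radius equals $\|s\|$.

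In all cases the algorithm visits $u_0,\dots,u_{N-1}$, where the gradient norm is $G>\epsilon$. Hence $K\ge N$ and $W\ge Nm$.

In (A), $\omega=a$. In (B), the exponent of $Nm$ is

$$\omega+\tfrac23(1+\vartheta-b)=\frac{10+10\vartheta-4b}9=\min\Big\{1+2\vartheta,\ \frac{10+10\vartheta-4\beta}9\Big\}.$$

This equals $w$ if $2\theta+\beta\le1$, and $5/3-\beta$ otherwise. In (C), the exponent of $Nm$ is $(4+2\theta)/3=w$. □

Gradient descent with stepsize $1/L$ has WCC $\Theta(\epsilon^{-1})$ on the same class. The upper bound is in [14], and the function $f(x)=\epsilon x^2$ with $x_0=1$ attains it. Since $5/3-\beta>1$, Theorems 3.3 and 4.5 give a complete comparison.

**Corollary 4.6.** *Consider the worst case of $W$ over all dimensions and all problems satisfying Assumptions 2.1 and 2.2, with $L,M,R$ fixed and sufficiently large.*

(i) *If $4\beta>1+10\theta$, it is $\Theta(\epsilon^{-w})$ with $w<1$.*

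(ii) *If $4\beta=1+10\theta$, or if $\theta=0$ and $\beta\le1/4$, it is $\Theta(\epsilon^{-1})$.*

(iii) *In all other cases, it is at least of order $\epsilon^{-w'}$ for some $w'>1$.*

The usual instances of Algorithm 2.1 have the following worst-case costs, where iteration counts are given up to logarithmic factors.

- The classical method with a constant forcing term ($\beta=0$, $\theta=0$) takes $\epsilon^{-4/7}$ iterations and $\Theta(\epsilon^{-1})$ products.
- The classical method with the superlinear forcing term of [16, Chapter 7] ($\beta=0$, $\theta=1/2$) takes $\epsilon^{-2/3}$ iterations and $\Theta(\epsilon^{-5/3})$ products.
- The classical method with the forcing term for local quadratic convergence [7] ($\beta=0$, $\theta=1$) takes $\epsilon^{-2/3}$ iterations and $\Theta(\epsilon^{-2})$ products.
- The method with the nonlinear radius of [20] and a constant forcing term ($\beta=1/2$, $\theta=0$) takes $\epsilon^{-4/7}$ iterations and $\Theta(\epsilon^{-8/9})$ products.

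## 5. Conclusions

On convex functions with Lipschitz gradient and Hessian and a bounded level set, Algorithm 2.1 has iteration exponent $\min\{4(1+\theta)/7,2/3\}$. This is well below the exponent $1$ that follows from the Cauchy decrease.

In Hessian-vector products, the classical radius at best matches gradient descent, and every forcing exponent $\theta>0$ makes it worse. A nonlinear radius can do better than gradient descent, with exponent $8/9$ for $\beta=1/2$ and $\theta=0$, although it does not reach the rate of accelerated methods.

These statements concern exact arithmetic and unrestricted dimension. In a fixed dimension one also has $W\le nK$. For $\beta>0$ and $2\theta+\beta>1$, we have shown only that the exponent of $W$ lies between $5/3-\beta$ and $(4+2\theta-2\beta)/3$, and its exact value remains open.

## References

[1] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

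[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20:2833–2852, 2010.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Evaluation complexity of adaptive cubic regularization methods for convex unconstrained optimization. *Optim. Methods Softw.*, 27:197–219, 2012.

[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods.* SIAM, Philadelphia, 2000.

[5] J. Cullum and A. Greenbaum. Relations between Galerkin and norm-minimizing iterative methods for solving linear systems. *SIAM J. Matrix Anal. Appl.*, 17:223–247, 1996.

[6] F. E. Curtis, D. P. Robinson, C. W. Royer, and S. J. Wright. Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization. *SIAM J. Optim.*, 31:518–544, 2021.

[7] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.*, 19:400–408, 1982.

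[8] G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.*, 11:57–76, 1968.

[9] R. Garmanjani. A note on the worst-case complexity of nonlinear stepsize control methods for convex smooth unconstrained optimization. Manuscript dated May 6, 2020.

[10] G. N. Grapiglia, J. Yuan, and Y. Yuan. On the worst-case complexity of nonlinear stepsize control algorithms for convex unconstrained optimization. *Optim. Methods Softw.*, 31:591–604, 2016.

[11] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49:409–436, 1952.

[12] Y. Jiang, C. He, C. Zhang, D. Ge, B. Jiang, and Y. Ye. Beyond nonconvexity: A universal trust-region method with new analyses. arXiv:2311.11489, 2023.

[13] Y. Jiang, N. Marumo, B. Jiang, and A. Takeda. The price of adaptivity for trust region methods in nonconvex optimization. arXiv:2612.08428, 2026.

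[14] Y. Nesterov. How to make the gradients small. *Optima*, 88:10–11, 2012.

[15] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108:177–205, 2006.

[16] J. Nocedal and S. J. Wright. *Numerical Optimization.* Second edition, Springer, New York, 2006.

[17] C. Sirotenko. On the universality of simple trust-region algorithms. arXiv:2607.19647, 2026.

[18] T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM J. Numer. Anal.*, 20:626–637, 1983.

[19] Ph. L. Toint. Towards an efficient sparsity exploiting Newton method for minimization. In I. S. Duff, editor, *Sparse Matrices and Their Uses*, pages 57–88. Academic Press, London, 1981.

[20] Ph. L. Toint. Nonlinear stepsize control, trust regions and regularizations for unconstrained optimization. *Optim. Methods Softw.*, 28:82–95, 2013.

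[21] Y. Yuan. On the truncated conjugate gradient method. *Math. Program.*, 87:561–573, 2000.
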